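\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ham}{ham}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Sens}{Sens}
\DeclareMathOperator{\Ratio}{Ratio}

\title{Stable and Local Counterfactuals for Weakly Dependent States\\
with Random-Block Structural Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
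\maketitle

\begin{abstract}
The Gumbel-Max structural causal model (SCM) is counterfactually stable, but on a state with $n$ variables, an intervention on one variable can make it redraw all the others. We show that stability does not force this behavior when transitions are Markov random fields with fixed, sufficiently weak interactions and interventions change the single-variable potentials. In that setting we construct an exact and stable SCM whose noise splits into small random blocks. For every pair of interventions, it changes in expectation at most $2+\eps$ times as many variables as the best coupling for that pair. The bound on the interactions is numerically very small, but is independent of $n$, the graph and the single-variable potentials. For bounded degree and alphabet size, the noise posterior can be sampled to inverse-polynomial accuracy in polynomial time. We also show that locality is lost when interventions can change the interactions. If the adjustable interactions connect $\kappa$ variables, every stable SCM has worst-case sensitivity at least $\kappa$. On good enough expanders, every stable SCM changes $\Omega(n)$ times more variables than necessary for some intervention on one variable.
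\end{abstract}

\section{Introduction}

Suppose that a patient had received slightly more of a drug that acts on one vital sign. Which other entries in the chart would have been different? A few related measurements might have moved. We would be surprised to hear that hundreds of unrelated ones would have moved too, and a physician could do little with such an answer.

\citet{OS19} proposed auditing a learned policy by placing its counterfactual trajectories beside observed ones. Transition probabilities do not determine these counterfactuals, so they introduced an axiom, \emph{counterfactual stability}: an intervention can replace the observed outcome only by an outcome whose odds against it have risen. They showed that the Gumbel-Max SCM obeys the axiom, and asked which other SCMs do, and how much the counterfactuals depend on the choice.

These questions matter most when a state consists of many variables. Applied to the whole state, Gumbel-Max is stable, but it uses exponentially many noise variables and ignores which states are close to each other. Applied one variable at a time, it is cheap, but it loses stability as soon as two variables are dependent. Is this conflict a feature of these two mechanisms, or of the axiom itself?

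Our main contribution is a \emph{positive} answer for weak dependence. Let the next state follow a Markov random field whose interactions are fixed and sufficiently weak, and let the current state and action set the single-variable potentials arbitrarily. We construct a \emph{random-block SCM} that reproduces all of these distributions exactly and is counterfactually stable. Whatever was observed, an intervention on one variable affects only a random block with exponentially decaying size. The expected number of changed variables is within a factor $2+\eps$ of the optimal transport distance, which no SCM can beat. The same theorem gives an exact perturb-and-MAP sampler for these models with $O(n)$ noise values in expectation.

Our second contribution is a \emph{negative} answer when the interactions can also be intervened on. Stability for those interventions then forces large changes even for interventions on a single variable, and even when all variables are independent. For weak fixed interactions, the two results determine the best worst-case sensitivity of a stable SCM up to a factor $1+\eps$. It is the size of the largest group of variables connected by adjustable interactions.

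Section~\ref{sec:prelim} sets up the model and two measures of locality. Section~\ref{sec:main} presents the construction, the lower bounds and posterior inference. Section~\ref{sec:related} covers earlier work, and Section~\ref{sec:traj} applies the results to trajectories. Proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Factored Transition Models}

\textbf{Notation:} The variables are indexed by $V=\{1,\dots,n\}$. Variable $i$ takes values in $\cY_i$, where $2\le|\cY_i|\le q$. We write $\cY_B=\prod_{i\in B}\cY_i$ and $\cY=\cY_V$. Hamming distance is $\ham$, total variation distance is $\TV$, the point mass at $y$ is $\delta_y$, and $\osc f=\max f-\min f$.

We consider the distributions
\begin{equation}\label{eq:model}
\mu_\theta(y)\propto\exp\{H(y)+\theta(y)\},\qquad H(y)=\sum_{A\subseteq V,\ |A|\ge2}h_A(y_A).
\end{equation}
The interactions $H$ are fixed, and $\theta$ is set by the intervention. In a Markov decision process (MDP), $y$ is the next state and $\theta$ depends on the current state and action. A family $\cF$ of \emph{adjustable sets}, always containing the singletons, specifies the possible interventions: $\theta$ ranges over all sums $\sum_{F\in\cF}\theta_F(y_F)$ of real functions.

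If $\cF$ consists of the singletons only, we speak of \emph{field interventions}. Then $\osc\theta=\sum_i\osc\theta_i$, and we write $p_i(a)\propto e^{\theta_i(a)}$, $p_B=\bigotimes_{i\in B}p_i$ and $p=p_V$. We write $\nabla_i$ for the gradient in $\theta_i$, viewed as a signed measure on $\cY_i$. The strength of the fixed interactions is measured by
\[
\beta_q(H)=\max_{i}\sum_{A\ni i}(5q)^{9|A|}\,\|h_A\|_\infty .
\]
For pairwise models this is a constant multiple of $\max_i\sum_j\|h_{ij}\|_\infty$.

\subsection{Structural Causal Models and Stability}

An SCM for \eqref{eq:model} is a mechanism $Y_\theta=f(\theta,U)$, with noise $U$ whose law does not depend on $\theta$, such that $Y_\theta\sim\mu_\theta$ for every $\theta$. Having observed $y$ under $\theta$, the counterfactual distribution under $\theta'$ is the law of $Y_{\theta'}$ given $Y_\theta=y$ \citep{Pearl09}. Since $\mu_{\theta'}/\mu_\theta\propto e^{\theta'-\theta}$, the axiom of \citet{OS19} takes the following form.

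\begin{definition}[Counterfactual Stability]
An SCM is \emph{stable} if, for all $\theta,\theta'$ and $z\ne y$,
\[
(\theta'-\theta)(z)\le(\theta'-\theta)(y)\quad\Longrightarrow\quad\P(Y_\theta=y,\ Y_{\theta'}=z)=0 .
\]
\end{definition}

Every SCM of the form
\begin{equation}\label{eq:argmax}
Y_\theta=\argmax_y\{\theta(y)+\xi(y)\},
\end{equation}
with a random function $\xi$ and an almost surely unique maximizer, is stable. To see this, add the two strict inequalities saying that $y$ beats $z$ under $\theta$ and that $z$ beats $y$ under $\theta'$. The Gumbel-Max SCM is the case where the values $\xi(y)-H(y)$ are independent standard Gumbel variables.

\subsection{Measuring Locality}

Let $W(\mu,\mu')$ be the least expected Hamming distance over all couplings of $\mu$ and $\mu'$.

\begin{definition}[Sensitivity and Transport Ratio]
For an SCM $Y$, with suprema over pairs such that $\mu_\theta\neq\mu_{\theta'}$, let
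\[
\Sens(Y)=\sup_{\theta,\theta',y}\frac{\E[\ham(Y_{\theta'},y)\mid Y_\theta=y]}{\osc(\theta'-\theta)},
\qquad
\Ratio(Y)=\sup_{\theta,\theta'}\frac{\E\ham(Y_\theta,Y_{\theta'})}{W(\mu_\theta,\mu_{\theta'})}.
\]
\end{definition}

Sensitivity gives a guarantee for each observation, however unlikely. The transport ratio compares the SCM with a coupling tailored to the pair of interventions.

If $Y,Y'$ are drawn from $\mu,\mu'$ with the same Gumbel variables, then $\P(Y=Y'=y)$ is the reciprocal of $\sum_z\max\{\mu(z)/\mu(y),\mu'(z)/\mu'(y)\}$ \citep{AS19,Lor21}. This sum is at most $e^{\osc\log(\mu'/\mu)}/\mu(y)$, and at most $(1+\TV(\mu,\mu'))/\min\{\mu(y),\mu'(y)\}$. Therefore
\begin{equation}\label{eq:gumbel}
\P(Y'\ne y\mid Y=y)\le\osc\log(\mu'/\mu),\qquad \P(Y\ne Y')\le2\TV(\mu,\mu').
\end{equation}
For a single variable, Gumbel-Max thus has $\Sens\le1$ and $\Ratio\le2$. We aim to keep these constants for $n$ dependent variables.

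\section{Random-Block SCMs}\label{sec:main}

Our main result is the following.

\begin{theorem}[Stable and Local Counterfactuals]\label{thm:main}
Consider field interventions, and suppose that $\beta_q(H)\le\eps/100$ with $0<\eps\le1$. There are a random partition $\Pi$ of $V$ and random functions $\xi_B:\cY_B\to\R$ for $B\in\Pi$, whose joint law does not depend on $\theta$, such that
\[
Y_\theta=\argmax_y\Big\{\theta(y)+\sum_{B\in\Pi}\xi_B(y_B)\Big\}
\]
has the following properties.
\begin{enumerate}
\item[(i)] $Y_\theta\sim\mu_\theta$ for every $\theta$, and the SCM is stable.
\item[(ii)] For all $\theta$, $y$ and $i$, we have $\sum_{B\ni i,\,|B|\ge2}q^{|B|}\,\P(B\in\Pi\mid Y_\theta=y)\le\eps$.
\item[(iii)] $\Sens(Y)\le1+\eps$.
\item[(iv)] $\Ratio(Y)\le2+\eps$.
\end{enumerate}
\end{theorem}

The maximization splits over the blocks. An intervention of any size on variable $i$ therefore changes nothing outside the block of $i$. By (ii), the tables $\xi_B$ have at most $(q+1)n$ entries in expectation. Given the noise, each counterfactual is computed by scanning these tables.

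Some bound on the interactions is necessary. Take $y_i=\pm1$ and $h_{ij}=by_iy_j/n$ with $b>1$. At $\theta=0$, the correlation $\E[y_1y_j]$ stays bounded away from zero as $n$ grows \citep{Ellis85}. The field $ty_1$ shifts the mean of each $y_j$ by $\tanh(t)\E[y_1y_j]$, so every SCM, stable or not, has sensitivity $\Omega(n)$. For pairwise models with fixed $q$, a hypothesis on $\beta_q$ can thus be improved only in its constant. Our constant is not optimized and is far too small for practical use.

\subsection{Why the Standard Mechanisms Fall Short}

Let the variables be independent fair bits, and change the field of the first. Under Gumbel-Max on the whole state, any change of outcome must flip the first bit. The $2^{n-1}$ states with that bit flipped are exchangeable, so the other bits are redrawn uniformly. The transport ratio is at least $(n+1)/2$.

Separate Gumbel variables for each coordinate repair this example, because its variables are independent. For two dependent variables, the natural extension draws $Y_1$ from its marginal and then $Y_2$ given $Y_1$. Changing the field of $Y_2$ now changes the marginal of $Y_1$, so $Y_1$ can flip while $Y_2$ does not. The two states involved have the same likelihood ratio, which violates stability.

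\subsection{The Construction}\label{sec:construction}

We write $\mu_\theta$ as a product measure plus small signed corrections on sets of variables. We then produce each correction by reweighting the noise on that set. The difficulty is that the corrections depend on $\theta$, while the noise must not.

A \emph{packing} of $U\subseteq V$ is a possibly empty collection $I$ of disjoint subsets of $U$, each of size at least two. For a family $a=(a_B)_{|B|\ge2}$, put
\[
\Xi_U(a)=\sum_{I\text{ packing of }U}\ \prod_{B\in I}a_B,\qquad |a|_K=\max_i\sum_{B\ni i}K^{|B|}\|a_B\| .
\]
A \emph{series on $B$} is a formal power series $g=\sum_k g_k\,p^k$ in the indeterminates $p_i(a)$, for $i\in B$ and $a\in\cY_i$. Here $k$ is a multi-index and each coefficient $g_k$ is a real function of $y_B$. The series is \emph{scalar} if these functions are constant. For $\rho>1$, the norm
\[
\|g\|_\rho=\sum_k\rho^{|k|}\|g_k\|_\infty
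\]
makes the series of finite norm a commutative Banach algebra. Substituting probability vectors $p_i$ and a state $y$ gives a number $g(p,y)$ of absolute value at most $\|g\|_\rho$. From now on,
\[
\delta=\eps/100,\qquad M=320q^6 .
\]

\begin{lemma}[Expansion]\label{lem:expand}
If $\beta_q(H)\le\delta$, there are series $d_B$ and scalar series $w_B$ on each $B$ with $|B|\ge2$ such that:
\begin{enumerate}
\item[(a)] $\mu_\theta(y)=p(y)\,\Xi_V(d(p,y))$ for all $\theta$ and $y$;
\item[(b)] for all $\theta$ and $i\in B$, the $i$th marginal of the signed measure $p_Bd_B$ is $\nabla_iw_B$;
\item[(c)] $\sum_{B\ni i}(4qM)^{|B|}(\|d_B\|_{16q}+\|w_B\|_{16q})\le24\delta$ for every $i$.
\end{enumerate}
\end{lemma}

A condition like (b) is unavoidable. The marginals of a mechanism \eqref{eq:argmax} form the gradient of its expected maximum, as is well known for random utility models \citep{McF81}. The central step is to show that there is no other linear obstruction, if we start from the right noise.

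\begin{definition}[Reference Noise]
For $i\in B$, let $\omega_i$ be uniform on the positive part of the unit sphere of $\R^{\cY_i}$. Let $u$ be uniform on the probability simplex over $\cY_B$. All of these are independent. Put
\[
\xi_B(y)=-\sum_{i\in B}\log\omega_i(y_i)-\tfrac12\log u(y),\qquad
Y^B_\theta=\argmax_{y\in\cY_B}\Big\{\sum_{i\in B}\theta_i(y_i)+\xi_B(y)\Big\}.
\]
\end{definition}

We will see that $Y^B_\theta\sim p_B$. The two parts of the noise have separate roles. Reweighting $u$ moves probability between joint configurations. Reweighting the $\omega_i$ controls how the amount moved depends on $\theta$.

\begin{lemma}[Realization]\label{lem:realize}
Let $|B|\ge2$. There is a linear map taking a series $d$ and a scalar series $w$ on $B$, of finite $8q$-norm, to a function $\sigma(\omega,u)$ with
\[
\|\sigma\|_\infty\le M^{|B|}(\|d\|_{8q}+\|w\|_{8q}).
\]
If the $i$th marginal of $p_Bd$ is $\nabla_iw$ for all $\theta$ and $i\in B$, then under the reference noise
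\[
\E\big[\sigma\,\one\{Y^B_\theta=y\}\big]=p_B(y)\,d(p,y)\qquad\text{for all $\theta$ and $y$, and}\qquad\E\sigma=0 .
\]
\end{lemma}

The cost is only exponential in $|B|$, so the decay in Lemma~\ref{lem:expand}(c) pays for it. Let $\sigma_B$ be the function obtained from $(d_B,w_B)$, and fix numbers $\lambda_B$ with
\begin{equation}\label{eq:lambda}
\lambda_B\ge2\|\sigma_B\|_\infty,\qquad|\lambda|_{4q}\le50\delta .
\end{equation}
By the two lemmas, $\lambda_B=2\|\sigma_B\|_\infty$ is one such choice.

\begin{definition}[Random-Block SCM]\label{def:scm}
Draw a packing $I$ of $V$ with probability
\[
\prod_{B\in I}\lambda_B\cdot\Xi_{V\setminus\bigcup I}(-\lambda).
\]
Let $\Pi$ consist of $I$ and the remaining singletons. Independently for each $B\in I$, draw $(\omega,u)$ with density $1+\sigma_B/\lambda_B$ relative to the reference noise, and form $\xi_B$. Each singleton receives independent standard Gumbel variables $\xi_i(a)$.
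\end{definition}

The law of $I$ is the measure of \citet{Shearer85}. Under it, any given disjoint sets are all present with probability exactly the product of their $\lambda_B$. These factors cancel the denominators in $\sigma_B/\lambda_B$, and what remains is the expansion in Lemma~\ref{lem:expand}(a).

\subsection{Adjustable Interactions}

We now allow general $\cF$. Call two variables \emph{adjacent} if some adjustable set contains both, and let $\kappa$ be the size of the largest connected component.

\begin{theorem}\label{thm:kappa}
For any $H$, every stable SCM has $\Sens(Y)\ge\kappa$. This remains true if the supremum is restricted to field interventions $\theta,\theta'$ that differ at one variable.
\end{theorem}

\begin{corollary}[Optimal Sensitivity]\label{cor:sharp}
If $\beta_{q^\kappa}(H)\le\eps/(100\kappa)$ with $0<\eps\le1$, the infimum of $\Sens(Y)$ over stable SCMs lies between $\kappa$ and $(1+\eps)\kappa$.
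\end{corollary}

Gumbel-Max is stable with every set adjustable. By Theorem~\ref{thm:kappa} and \eqref{eq:gumbel}, its sensitivity to field interventions is exactly $n$, for every $H$. In the setting of Theorem~\ref{thm:main}, two stable SCMs with the same interventional distributions thus have sensitivities $n$ and at most $1+\eps$.

The proof of Theorem~\ref{thm:kappa} uses an unlikely observation. On good expanders the same effect appears on average.

\begin{theorem}\label{thm:expander}
Let $H=0$ and $|\cY_i|=q$ for all $i$. Let $\cF$ consist of the vertices and edges of a graph of average degree $\Delta$, in which every set $C$ of at most $m$ vertices has at least $\chi|C|$ outgoing edges, where $\chi>0$. Then every stable SCM has
\[
\Ratio(Y)\ge m\Big(1-\frac{\Delta}{q\chi}\Big).
\]
This remains true if $\theta=0$ and $\theta'$ is restricted to arbitrarily small fields on one variable.
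\end{theorem}

On the complete graph, $m=n/4$ and $\chi=3n/4$ give $\Ratio(Y)\ge n/12$. A random $5$-regular graph satisfies the hypothesis with high probability for $\chi=11/4$ and $m=\Omega(n)$ \citep[Section 4.6]{HLW06}, so the bound is also linear at bounded degree.

\subsection{Posterior Inference in the Random-Block SCM}

To answer counterfactual queries we need the law of the noise given the observation. The \emph{interaction graph} joins two variables if they lie in a common $A$ with $h_A\ne0$. We count real arithmetic, elementary functions and uniform random draws at unit cost.

\begin{theorem}\label{thm:alg}
In the setting of Theorem~\ref{thm:main}, suppose that the interaction graph has maximum degree $\Delta$. The numbers $\lambda_B$ in \eqref{eq:lambda} can be chosen so that, for all $\theta$, $y$ and $0<\eta\le1/2$, the prior of $(\Pi,\xi)$ and its posterior given $Y_\theta=y$ can each be sampled to total variation error $\eta$ in time $(n/\eta)^{C}$. The constant $C$ depends only on $q$ and $\Delta$.
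\end{theorem}

The algorithm draws the blocks one at a time, and then draws the noise in each block by rejection. One posterior draw gives counterfactuals for all alternative interventions at once.

\section{Related Work}\label{sec:related}

The closest work is \citet{OS19}, which supplies the axiom and the argument that an argmax mechanism satisfies it. Gumbel-Max SCMs have since been used for counterfactual explanations \citep{Tsi21} and language models \citep{Rav24}. \citet{HS23} showed that Gumbel-Max need not be the only stable SCM for a given finite model, and optimized counterfactual quantities over the alternatives. \citet{Lally26} study counterfactual bounds for uncertain MDPs. \citet{Lor21} learn mechanisms that optimize a chosen loss, and \citet{Sin26} match the mechanism to the order type of each variable. We know of no earlier SCM for dependent high-dimensional outcomes that is stable for the joint state and has a locality guarantee independent of the dimension.

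Mechanisms of the form \eqref{eq:argmax} are known in approximate inference as perturb-and-MAP \citep{PY11,HJ12}. Independent noise on all configurations is exact, and can be generated lazily during a search \citep{Mad14}. Low-dimensional noise has been used for approximate samples, for bounds on the partition function, and inside rejection samplers \citep{Haz16}. Theorem~\ref{thm:main} gives exact samples for all fields from a single maximization with local noise, although the noise law depends on $H$. Theorem~\ref{thm:expander} explains that dependence: on a good expander, a noise law that is exact for all pairwise potentials cannot respond locally.

Couplings that are nearly optimal for all pairs of distributions at once are studied by \citet{AS19} for total variation, and by \citet{LA19} for other transport costs. The factor $2$ in Theorem~\ref{thm:main}(iv) is the familiar one-variable factor from this literature.

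Several of our tools are classical. The estimates behind Lemma~\ref{lem:expand} are those of the cluster expansion \citep{KP86,Dob96}, whose connection with Shearer's measure is developed by \citet{SS05}. Absorbing small signed terms into positive factors on disjoint sets is close in spirit to the work of \citet{BLMT24} on quantum Gibbs states. The reference noise uses a decomposition of the Gumbel law known from nested logit models \citep{Cardell97}. The proof of Lemma~\ref{lem:realize} uses the Hoeffding decomposition and the swap moves for tables with fixed marginals \citep{DS98}.

\section{Application to Counterfactual Trajectories}\label{sec:traj}

Consider an MDP on $\cY$ with transitions $\mu_{\theta(s,a)}$, in the setting of Theorem~\ref{thm:main}. Use an independent copy of the random-block noise at each step. We observe a trajectory $(s_0,a_0,\dots,s_T)$, whose actions depend only on the observed past and on independent randomness. Let $S'_0=s_0,S'_1,\dots,S'_T$ be the counterfactual states under a deterministic target policy $\hat\pi$. Write $\hat\theta(s)=\theta(s,\hat\pi(s))$, and let
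\[
b_t=\osc\big(\hat\theta(s_t)-\theta(s_t,a_t)\big)
\]
measure how far the target policy departs from the recorded action.

\begin{corollary}
Suppose that $\osc(\hat\theta(s)-\hat\theta(s'))\le\gamma\ham(s,s')$ for all $s,s'$, where $(1+\eps)\gamma<1$. Then, for every observed trajectory,
\[
\E\Big[\sum_{t=0}^T\ham(S'_t,s_t)\ \Big|\ s_0,a_0,\dots,s_T\Big]\le\frac{1+\eps}{1-(1+\eps)\gamma}\sum_{t<T}b_t .
\]
\end{corollary}

\begin{proof}
Given the trajectory, the noises at different steps are independent, each conditioned on its own transition. The state $S'_t$ depends only on earlier noise. By Theorem~\ref{thm:main}(iii), the conditional means $e_t$ of $\ham(S'_t,s_t)$ satisfy $e_0=0$ and $e_{t+1}\le(1+\eps)(\gamma e_t+b_t)$. Sum over $t$.
\end{proof}

Under these assumptions, the expected number of altered entries that an expert must review is controlled by the disagreement between the policies. The constant depends on neither the horizon nor the number of variables.

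\section{Conclusion}

Counterfactual stability is compatible with nearly minimal change when interventions act through fields and the fixed interactions are weak. When interactions are adjustable, the axiom itself ties the connected variables together. The set of interventions for which stability is assumed is therefore a substantive modeling choice, even if only a few of them will be queried. As with Gumbel-Max, interventional data cannot confirm that the random-block SCM is the true mechanism.

Two questions remain open. We do not know whether Theorem~\ref{thm:main} has an analogue throughout the Dobrushin uniqueness regime. We also do not know whether a bounded transport ratio is possible with adjustable interactions on paths or grids, where Theorem~\ref{thm:kappa} rules out only bounded sensitivity.

\appendix
\section{Omitted Proofs}

\subsection{Estimates for Packings}

We include proofs of three standard estimates, because we need them for power series.

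\begin{lemma}\label{lem:pack}
Let $(a_B)_{|B|\ge2}$ lie in a commutative unital Banach algebra, and let $K\ge1$.
\begin{enumerate}
\item[(a)] If $|a|_2\le1$, then for $v\in U$ we have $\Xi_U(a)=(1+X)\,\Xi_{U\setminus v}(a)$ with $\|X\|\le|a|_2/2$. Hence every $\Xi_U(a)$ is invertible, $\|\Xi_{U\setminus B}(a)/\Xi_U(a)\|\le2^{|B|}$, and $\Xi_U(a)>0$ if the $a_B$ are real numbers.
\item[(b)] If $|a|_{3K}\le1/2$, there are $c_B$, built from the $a_A$ with $A\subseteq B$, such that $\exp(\sum_{A\subseteq U}a_A)=\Xi_U(c)$ for all $U$ and $|c|_K\le4|a|_{3K}$.
\item[(c)] If the $a_B$ are series without constant term and $|a|_{2K}\le1$, then the series $w_B$ defined by $\sum_{B\subseteq U}w_B=\log\Xi_U(a)$ for all $U$ vanish for $|B|\le1$ and satisfy $|w|_K\le|a|_{2K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use induction on $|U|$. Sorting packings by the set that contains $v$ gives
\begin{equation}\label{eq:rec}
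\frac{\Xi_U}{\Xi_{U\setminus v}}=1+X,\qquad X=\sum_{B:\,v\in B\subseteq U}a_B\frac{\Xi_{U\setminus B}}{\Xi_{U\setminus v}} .
\end{equation}
The last ratio is a product of $|B|-1$ earlier factors $(1+X')^{-1}$, each of norm at most $2$.

(b) Put $f_A=e^{a_A}-1$, so that $\|f_A\|\le2\|a_A\|$. Expand $\prod_{A\subseteq U}(1+f_A)$ and split each family of sets into components connected by intersection. This gives the identity, where $c_B$ is the sum of $\prod f_A$ over connected families with union $B$.

Let $T_v(U)$ be the sum of $\prod K^{|A|}\|f_A\|$ over families of subsets of $U$ that are either empty, or connected and cover $v$. Remove the sets containing $v$ from such a family. Each remaining component meets a removed set at a point other than $v$, and different components use different points. Thus
\[
T_v(U)\le\prod_{A:\,v\in A\subseteq U}\Big(1+K^{|A|}\|f_A\|\prod_{j\in A\setminus v}T_j(U\setminus v)\Big).
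\]
By induction on $|U|$, we get $T_v(U)\le\exp(2|a|_{3K})<3$. Therefore $|c|_K\le\exp(2|a|_{3K})-1\le4|a|_{3K}$.

(c) We have $\Xi_U=1$ for $|U|\le1$, which gives the first claim. Adjoin symbols $x_S$ for $S\subseteq V$, with $x_Sx_T=x_{S\cup T}$ and norm $\|\sum_S g_Sx_S\|=\sum_S K^{|S|}\|g_S\|$. This is again a Banach algebra. Apply (a) to the elements $a_Bx_B$, with $U=V$ and a given $v$. We obtain $X$ with $\|X\|\le|a|_{2K}/2$, and so $\|\log(1+X)\|\le|a|_{2K}$.

For each $U$, the substitution $x_S\mapsto\one\{S\subseteq U\}$ is a continuous homomorphism. It sends $\log(1+X)$ to $\log\Xi_U(a)-\log\Xi_{U\setminus v}(a)=\sum_{B:\,v\in B\subseteq U}w_B$. M\"obius inversion gives $\log(1+X)=\sum_{B\ni v}w_Bx_B$, which proves the bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:expand} (Expansion)}

Use the norm $\|\cdot\|_{16q}$. Put $K=4qM$ and $H_U=\sum_{A\subseteq U}h_A$. Since $288q^2K=368640\,q^9\le(5q)^9$, Lemma~\ref{lem:pack}(b) gives functions $c_B(y_B)$ with $e^{H_U}=\Xi_U(c)$ and $|c|_{96q^2K}\le4\delta$. Define the scalar series
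\[
\zeta_B=\sum_{y\in\cY_B}c_B(y)\prod_{i\in B}p_i(y_i).
\]
Then $\|\zeta_B\|\le(16q^2)^{|B|}\|c_B\|_\infty$, so $|\zeta|_{6K}\le4\delta$. At probability vectors, independence gives $\Xi_U(\zeta)=\E_pe^{H_U}$.

Lemma~\ref{lem:pack}(c) gives scalar series $w_B$ on $B$ with $|w|_{3K}\le4\delta$. Now $|h-w|_{3K}\le5\delta$, so Lemma~\ref{lem:pack}(b) gives series $d_B$ on $B$ with $|d|_K\le20\delta$. They satisfy
\begin{equation}\label{eq:dw}
\sum_{B\subseteq U}w_B=\log\Xi_U(\zeta),\qquad\Xi_U(d)=e^{H_U}/\,\Xi_U(\zeta)\qquad(U\subseteq V).
\end{equation}
This proves (a) and (c).

By \eqref{eq:dw}, $p_U\Xi_U(d)$ is the probability measure proportional to $p_Ue^{H_U}$. Its total mass is $1=\Xi_U(\E_pd)$, so induction on $U$ shows that $\E_pd_B=0$ for every $B$. In its marginal at $i\in U$, any packing with a member that avoids $i$ therefore contributes zero. That marginal equals
\begin{equation}\label{eq:marg}
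p_i+\sum_{B:\,i\in B\subseteq U}(p_Bd_B)_i ,
\end{equation}
where the subscript denotes the $i$th marginal. Differentiating the log partition function shows that it also equals $p_i+\nabla_i\log\E_pe^{H_U}=p_i+\sum_{B:\,i\in B\subseteq U}\nabla_iw_B$. Induction on $U$ proves (b). \qed

\subsection{Reweighting One Variable}\label{app:one}

In this subsection we drop the index $i$. We take the alphabet to have exactly $q$ elements, since the bounds increase with $q$. Put
\[
r_a=\frac{e^{2\theta_a}/\omega_a^2}{\sum_be^{2\theta_b}/\omega_b^2}.
\]
We may write $\omega_a=|N_a|/\|N\|$ for a standard Gaussian vector $N$. Let $E_a$ be independent standard exponential variables, and let $T_a=|N_a|\sqrt{2E_a}$. The classical integral $\E e^{-t^2/(2N_a^2)}=e^{-t}$, for $t\geq0$, shows that the $T_a$ are independent standard exponential variables. Thus the minimizer of $T_a/p_a$ is an ordinary Gumbel-Max draw from $p$, and its law given $N$ is $r$. Writing $\partial_b=\partial/\partial\theta_b$, we have
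\begin{equation}\label{eq:r}
\E r_a=p_a,\qquad\partial_br_a=2r_a(\one\{a=b\}-r_b),\qquad\E r_ar_b=\tfrac12p_ap_b\quad(a\ne b).
\end{equation}
The third identity follows by differentiating the first. For two fields $\theta,\theta'$, the two minimizers couple $r$ and $r'$ given $N$. So \eqref{eq:gumbel} gives
\begin{equation}\label{eq:tvr}
\E\TV(r,r')\le2\TV(p,p').
\end{equation}

Given $\omega$, let $Z,Z'$ be independent draws from $r$. The \emph{marginals} of a bounded function $\phi(\omega,a,b)$ are the signed measures $\E[\phi(\omega,Z,Z')\delta_Z]$ and $\E[\phi(\omega,Z,Z')\delta_{Z'}]$.

\begin{lemma}\label{lem:one}
For each multi-index $k$ and symbol $c$, there are three functions $\phi$, independent of $\theta$ and bounded by $8q(4q)^{|k|}$, with the following properties for all $\theta$.
\begin{enumerate}
\item[(a)] The first depends only on $(\omega,a)$ and has marginals $p^kp$ and $p^kp-\frac12\nabla p^k$.
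\item[(b)] The second has first marginal $p^kp_c\,\delta_c$.
\item[(c)] The third has marginals $p^kp_c(\delta_c-p)$ and $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in(0,\infty)^q$, the direction of $(|N_a|/x_a)_a$ has density
\[
L_x(\omega)=\Big(\prod_ax_a\Big)\Big(\sum_ax_a^2\omega_a^2\Big)^{-q/2}
\]
relative to the uniform law. This change of law acts on $r$ in the same way as adding $\log x$ to $\theta$. With $x_a=1-t_a$, \eqref{eq:r} therefore gives
\[
\E\Big[\frac{L_x}{x_a}\,r_a\Big]=\frac{p_a}{1-t\cdot p},\qquad
\E\Big[\frac{2L_x}{x_ax_b}\,r_ar_b\Big]=\frac{p_ap_b}{(1-t\cdot p)^2}\quad(a\ne b).
\]
On the complex polydisc $|t_a|\le1/(4q)$, we have $|\sum_ax_a^2\omega_a^2-1|\le17/(32q)$. Hence $L_x/x_a$ and $L_x/(x_ax_b)$ are analytic there, with modulus at most $e^{1/4}(1-17/64)^{-1}<2$. The coefficients of $t^k$ in $(1-t\cdot p)^{-1}$ and $(1-t\cdot p)^{-2}$ are positive integer multiples of $p^k$. Compare coefficients, divide by these integers, and use Cauchy's estimate. We obtain functions $\phi_{a,k}(\omega)$ and $\phi_{ab,k}(\omega)$, for $a\neq b$, with
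\[
\E[\phi_{a,k}r_a]=p_ap^k,\quad|\phi_{a,k}|\le2(4q)^{|k|},\qquad
\E[\phi_{ab,k}r_ar_b]=p_ap_bp^k,\quad|\phi_{ab,k}|\le4(4q)^{|k|}.
\]

Suppose that $\phi$ depends only on $(\omega,a)$ and has first marginal $\alpha$. By the middle identity in \eqref{eq:r}, its second marginal is $\alpha-\frac12\nabla\sum_a\alpha(a)$. So $\phi_{a,k}$ proves (a), and $\phi_{c,k}\one\{a=c\}$ proves (b).

For (c), let $\alpha=p^kp_c(\delta_c-p)$, which has total mass zero, and let $e_c$ be the unit multi-index. The function $\phi_{c,k}\one\{a=c\}-\phi_{a,k+e_c}$ has marginals $\alpha$ and $\alpha$. The function $\phi_{ab,k}(\one\{a=c\}-\one\{b=c\})$, taken to be zero for $a=b$, has marginals $\alpha$ and $-\alpha$. Their average has the required marginals and is bounded by $(3+4q)(4q)^{|k|}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:realize} (Realization)}

Let $m=|B|$ and $J=|\cY_B|\le q^m$. We may obtain $u$ by normalizing independent standard exponential variables. Given $\omega$, the outcome $Y^B_\theta$ is therefore a Gumbel-Max draw from $r=\bigotimes_{i\in B}r_i$. In particular, $Y^B_\theta\sim p_B$ by \eqref{eq:r}. Given $\omega$, let $Z,Z'$ be independent draws from $r$. We say that $\sigma(\omega,u)$ \emph{realizes} the family of signed measures $\theta\mapsto\E[\sigma\,\delta_{Y^B_\theta}]$.

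\textbf{Step 1: two kinds of moves.} Giving the exponential variables rates $x_z$ changes the law of $u$ by the density $\Lambda_x=(\prod_zx_z)(x\cdot u)^{-J}$. It changes the law of the outcome given $\omega$ to $x_yr(y)/(x\cdot r)$. The first and second derivatives of $\Lambda_x$ at $x=(1,\dots,1)$ are
\[
\psi_z=1-Ju(z),\qquad\psi_{zz'}=\psi_z\psi_{z'}+Ju(z)u(z')-\one\{z=z'\}.
\]
They satisfy $\sum_z|\psi_z|\le2J$ and $\sum_{z,z'}|\psi_{zz'}|\le5J^2$. Differentiating the law of the outcome gives
\[
\E[\psi_z\delta_{Y^B_\theta}\mid\omega]=r(z)(\delta_z-r),\qquad
\E[\psi_{zz'}\delta_{Y^B_\theta}\mid\omega]=-r(z)r(z')(\delta_z+\delta_{z'}-2r).
\]
For bounded $\phi$, the function $\sum_z\phi(\omega,z)\psi_z$ thus has norm at most $2J\|\phi\|_\infty$ and realizes
\begin{equation}\label{eq:move1}
\E\big[\phi(\omega,Z)(\delta_Z-\delta_{Z'})\big].
\end{equation}
Now fix $i\in B$, and let $\bar z,\bar z'$ be $z,z'$ with their $i$th coordinates exchanged. Since $r$ is a product, $r(\bar z)r(\bar z')=r(z)r(z')$. So $\sum_{z,z'}\phi(\omega,z,z')(\psi_{\bar z\bar z'}-\psi_{zz'})$ has norm at most $10J^2\|\phi\|_\infty$ and realizes
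\begin{equation}\label{eq:move2}
\E\big[\phi(\omega,Z,Z')(\delta_Z+\delta_{Z'}-\delta_{\bar Z}-\delta_{\bar Z'})\big].
\end{equation}

\textbf{Step 2: matching the marginals.} Write $w=\sum_kw_k\prod_lp_l^{k_l}$, where $k_l$ is the part of $k$ belonging to variable $l$. In \eqref{eq:move1}, take $\phi$ to be the sum over $k$ of $2w_k$ times the product over $l$ of the functions from Lemma~\ref{lem:one}(a) with indices $k_l$. This sum, like those below, converges absolutely and uniformly. We obtain a function $\sigma^1$ with $\|\sigma^1\|_\infty\le4(8q^2)^m\|w\|_{4q}$ that realizes
\[
G=2\sum_kw_k\Big[\bigotimes_lp_l^{k_l}p_l-\bigotimes_l\big(p_l^{k_l}p_l-\tfrac12\nabla_lp_l^{k_l}\big)\Big].
\]
Adding a constant to $\theta_l$ does not change $p_l$, so each gradient has total mass zero. It follows that the $i$th marginal of $G$ is $\nabla_iw$.

For a single variable,
\[
p^kp_b-\tfrac12\partial_bp^k=p_b\big[(1+|k|/2)\,p^k-(k_b/2)\,p^{k-e_b}\big],
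\]
where the last term is absent if $k_b=0$. As a series whose coefficients are functions of $b$, the bracket has $4q$-norm at most $(1+|k|)(4q)^{|k|}\le(8q)^{|k|}$. Hence $G=p_Bg^1$ for a series with $\|g^1\|_{4q}\le4\|w\|_{8q}$. Under the hypothesis of the lemma, all one-variable marginals of $R=p_B(d-g^1)$ vanish.

\textbf{Step 3: the remainder.} Let $\mathsf P_l$ act on signed measures by summing out coordinate $l$ and replacing it with an independent factor $p_l$. Put $\mathsf Q_l=\mathrm{Id}-\mathsf P_l$. These operators commute. In the expansion of $R=\prod_l(\mathsf P_l+\mathsf Q_l)R$, the terms with at most one factor $\mathsf Q$ vanish, because the marginals do. Grouping the other terms by their first two factors $\mathsf Q$ gives
\begin{equation}\label{eq:hoeff}
R=\sum_{i<j}\mathsf Q_i\mathsf Q_j\prod_{l<j,\ l\ne i}\mathsf P_l\,R .
\end{equation}
For a series $g$, we have $\mathsf P_l(p_Bg)=p_B\sum_ap_l(a)\,g|_{y_l=a}$, which multiplies the $4q$-norm by at most $4q^2$. Each term of \eqref{eq:hoeff} thus has the form $\mathsf Q_i\mathsf Q_j(p_Bg)$ with $\|g\|_{4q}\le(4q^2)^m\|d-g^1\|_{4q}$. Moreover,
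\[
p_Bg=\sum_k\sum_{c\in\cY_B}g_k(c)\,\nu_{k,c},\qquad\nu_{k,c}=\bigotimes_lp_l^{k_l}p_l(c_l)\delta_{c_l}.
\]
It remains to realize $\mathsf Q_i\mathsf Q_j\nu_{k,c}$. If $\phi$ is a product of one-variable functions with marginals $\alpha_l,\alpha'_l$, then \eqref{eq:move2} equals
\[
(\alpha_i-\alpha'_i)\otimes\Big(\bigotimes_{l\ne i}\alpha_l-\bigotimes_{l\ne i}\alpha'_l\Big).
\]
Use Lemma~\ref{lem:one}(c) at $i$ and $j$, and Lemma~\ref{lem:one}(b) elsewhere. Then $\alpha'_i=\alpha'_j=0$, and the expression equals $\mathsf Q_i\mathsf Q_j\nu_{k,c}$. The realizing function has norm at most $10J^2(8q)^m(4q)^{|k|}$. Summing over $c$, $k$ and $i<j$ gives a function $\sigma^2$ that realizes the right side of \eqref{eq:hoeff}, with
\[
\|\sigma^2\|_\infty\le5m^2(32q^6)^m\big(\|d\|_{4q}+4\|w\|_{8q}\big).
\]

Put $\sigma=\sigma^1+\sigma^2$. Since $20m^2+4\le10^m$ for $m\ge2$, it satisfies the stated bound. The construction is linear in $(d,w)$, and the hypothesis on marginals was used only for the equality in \eqref{eq:hoeff}. Under that hypothesis, $\sigma$ realizes $G+R=p_Bd$. Its mean is the total mass of $\nabla_iw$, which is zero. \qed

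\subsection{Proof of Theorem~\ref{thm:main}}

For any numbers $a_B$, expanding $\prod(a_B-\lambda_B)$ gives
\begin{equation}\label{eq:shearer}
\sum_{I\text{ packing of }U}\ \prod_{B\in I}a_B\cdot\Xi_{U\setminus\bigcup I}(-\lambda)=\Xi_U(a-\lambda).
\end{equation}
The probabilities in Definition~\ref{def:scm} are nonnegative by Lemma~\ref{lem:pack}(a), and they sum to one by \eqref{eq:shearer} with $a=\lambda$. A set with $\lambda_B=0$ is never drawn. Otherwise $1+\sigma_B/\lambda_B$ is a probability density with values in $[1/2,3/2]$. So the SCM is well defined.

Fix $\theta$ and $y$, and write $d_B$ for $d_B(p,y)$. Lemma~\ref{lem:realize} gives $|d_B|\le\|\sigma_B\|_\infty\le\lambda_B/2$.

\textbf{Part (i).} Given $I$, a block $B\in I$ outputs $y_B$ with probability $p_B(y_B)(1+d_B/\lambda_B)$. Thus
\begin{equation}\label{eq:joint}
\P(I,\ Y_\theta=y)=p(y)\prod_{B\in I}(\lambda_B+d_B)\cdot\Xi_{V\setminus\bigcup I}(-\lambda).
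\end{equation}
By \eqref{eq:shearer}, the sum over $I$ is $p(y)\Xi_V(d)=\mu_\theta(y)$. Ties have probability zero under the reference noise, and hence also after reweighting. The SCM has the form \eqref{eq:argmax}, so it is stable.

\textbf{Part (ii).} Sum \eqref{eq:joint} over packings that contain $B$, and use Lemma~\ref{lem:pack}(a):
\[
\P(B\in I\mid Y_\theta=y)=(\lambda_B+d_B)\frac{\Xi_{V\setminus B}(d)}{\Xi_V(d)}\le\tfrac32\,2^{|B|}\lambda_B .
\]
The sum in (ii) is therefore at most $\frac38|\lambda|_{4q}\le19\delta$. Since $2|B|\le q^{|B|}$, we also get
\begin{equation}\label{eq:size}
\sum_{B\ni i}6|B|\,\P(B\in I\mid Y_\theta=y)\le57\delta .
\end{equation}
Averaging over $y$ gives the same bound without conditioning.

\textbf{Part (iii).} Put $o_i=\osc(\theta'_i-\theta_i)$. Given $\Pi$ and $Y_\theta=y$, each block is conditioned only on its own outcome. By \eqref{eq:gumbel}, a singleton changes with probability at most $o_i$. Under the reference noise, given $\omega$, a block is a Gumbel-Max coupling of $r$ and $r'$, and $\osc\log(r'/r)=2\sum_{i\in B}o_i$. A density in $[1/2,3/2]$ increases conditional probabilities by a factor of at most $3$. So the block changes with conditional probability at most $6\sum_{i\in B}o_i$. It contains $|B|$ variables, and \eqref{eq:size} gives
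\[
\E[\ham(Y_{\theta'},y)\mid Y_\theta=y]\le(1+57\delta)\sum_io_i .
\]

\textbf{Part (iv).} Put $\tau_i=\TV(p_i,p'_i)$. A singleton changes with probability at most $2\tau_i$. By \eqref{eq:gumbel} and \eqref{eq:tvr}, a block changes with probability at most $\frac32\cdot2\sum_{i\in B}\E\TV(r_i,r'_i)\le6\sum_{i\in B}\tau_i$. Hence
\[
\E\ham(Y_\theta,Y_{\theta'})\le(2+57\delta)\sum_i\tau_i .
\]
We compare this with $W$. A monomial on $B$ satisfies $|p^k-p'^k|\le|k|\max_{j\in B}\tau_j$, and $\|p_B-p'_B\|_1\le2\sum_{j\in B}\tau_j$. Therefore
\[
\big\|p_B\,d_B(p,\cdot)-p'_B\,d_B(p',\cdot)\big\|_1\le3\|d_B\|_{16q}\sum_{j\in B}\tau_j .
\]
The distance $W$ is at least the sum of the total variation distances between one-variable marginals. By \eqref{eq:marg} and Lemma~\ref{lem:expand}(c),
\[
W(\mu_\theta,\mu_{\theta'})\ge\sum_j\tau_j\Big(1-\tfrac32\sum_{B\ni j}|B|\,\|d_B\|_{16q}\Big)\ge(1-\delta)\sum_j\tau_j .
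\]
Finally, $(2+57\delta)/(1-\delta)\le2+60\delta\le2+\eps$. \qed

\subsection{Proofs of the Lower Bounds}

Fix a stable SCM, an intervention $\theta$, a state $y$ and $t>0$. All probabilities are conditional on $Y_\theta=y$ unless stated otherwise. Consider sets $A\subseteq\cY\setminus\{y\}$ whose indicators are possible interventions. Write $Y_A=Y_{\theta+t\one_A}$, and let $D(A)$ be the event $Y_A\ne y$. For two such sets $A,A'$, stability has three consequences.
\begin{enumerate}
\item[(S1)] $\P(D(A))=1-\big(1+(e^t-1)\mu_\theta(A)\big)^{-1}$.
\item[(S2)] On $D(A)$, almost surely $Y_A\in A$.
\item[(S3)] If $Y_A\in A'$, then almost surely $D(A')$ occurs.
\end{enumerate}
For (S1), note that $y$ maximizes $-t\one_A$. Before conditioning, $Y_A=y$ therefore implies $Y_\theta=y$ almost surely. So the conditional probability of $Y_A=y$ is $\mu_{\theta+t\one_A}(y)/\mu_\theta(y)$. For (S2), the function $t\one_A$ vanishes at $y$ and at all states outside $A$. For (S3), we have $Y_A\in A\cap A'$ by (S2). The function $t\one_{A'}-t\one_A$ vanishes at both $Y_A$ and $y$, so stability excludes $Y_{A'}=y$.

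For a variable $i$ and an ordered adjacent pair $(j,l)$, we use the sets
\[
A_i=\{z:z_i\ne y_i\},\qquad A^-_{jl}=A_j\setminus A_l,\qquad A^+_{jl}=A_j\cap A_l .
\]
Let $S_i$ be the set of coordinates at which $Y_{A_i}$ differs from $y$. By (S2), it contains $i$ on $D(A_i)$.

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
Take $i$ in a component of size $\kappa$, and let $\theta(z)=-b\sum_j\one\{z_j=y_j\}$. As $b\to\infty$, we have $\mu_\theta(A_j)\to1$ for every $j$. By (S1), $\P(D(A_i))\to1-e^{-t}$, while $\P(D(A^-_{jl}))\to0$ for every adjacent pair.

On $D(A_i)$, either $S_i$ contains the whole component, or there is an adjacent pair with $j\in S_i$ and $l\notin S_i$. In the second case $D(A^-_{jl})$ occurs, by (S3). Thus $\liminf_{b\to\infty}\E|S_i|\ge\kappa(1-e^{-t})$. Divide by $\osc(t\one_{A_i})=t$ and let $t\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The lower bound is Theorem~\ref{thm:kappa}. For the upper bound, merge each component into one variable with at most $q^\kappa$ values. Every intervention becomes a field intervention. Absorb the interactions inside a component into its field. The remaining interactions have strength at most $\kappa\beta_{q^\kappa}(H)$, so Theorem~\ref{thm:main} applies. Each changed component accounts for at most $\kappa$ changed variables.
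\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expander}]
Take $\theta=0$, fix any $y$, and let $t\to0$ with the graph fixed. By (S1), $\P(D(A))=t\mu_0(A)+O(t^2)$. By (S2) and (S3), almost surely $D(A_j)=D(A^-_{jl})\cup D(A^+_{jl})$. Since $A_j$ is the disjoint union of $A^-_{jl}$ and $A^+_{jl}$, the two events on the right occur together with probability $O(t^2)$. Discard these intersections for all adjacent pairs.

On the remaining event, (S3) shows that if $j\in S_i\cap S_{i'}$, then $S_i$ and $S_{i'}$ contain the same neighbors of $j$. When $D(A_i)$ occurs, let $C_i$ be the component of $i$ in the subgraph induced by $S_i$. Following paths shows that any two of the $C_i$ are equal or disjoint. Also, $j\in C_i$ implies $D(A_j)$ by (S3). So the distinct $C_i$ partition the set of $i$ for which $D(A_i)$ occurs.

An edge $(j,l)$ that leaves $C_i$ has $l\notin S_i$, so $D(A^-_{jl})$ occurs. Each ordered edge leaves at most one part. By expansion, the parts of size at most $m$ contain in total at most $\chi^{-1}\sum_{(j,l)}\one_{D(A^-_{jl})}$ vertices. Every vertex $i$ in a larger part has $|S_i|\ge m$. Hence
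\[
\sum_i|S_i|\ge m\Big(\sum_i\one_{D(A_i)}-\frac1\chi\sum_{(j,l)}\one_{D(A^-_{jl})}\Big).
\]
There are $n\Delta$ ordered edges, $\mu_0(A_i)=1-1/q$, and $\mu_0(A^-_{jl})=(1-1/q)/q$. Take expectations and then average over $y$. With $\theta^{i,a}(z)=t\one\{z_i\ne a\}$, we obtain the unconditional bound
\[
\sum_{i,a}\E\ham(Y_0,Y_{\theta^{i,a}})\ge m\Big(1-\frac\Delta{q\chi}\Big)\,nt\Big(1-\frac1q\Big)-O(t^2).
\]
Each $\mu_{\theta^{i,a}}$ is a product measure that differs from $\mu_0$ in one factor, so $W(\mu_0,\mu_{\theta^{i,a}})=t(q-1)/q^2+O(t^2)$. These $nq$ distances sum to $nt(1-1/q)+O(t^2)$. Divide and let $t\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

Implied constants depend only on $q$ and $\Delta$. We describe the posterior sampler. For the prior, set the numbers $d_B(p,y)$ to zero and use the unconditioned reference noise as the proposal.

\textbf{Choosing the weights.} If $B$ is disconnected in the interaction graph, then $\zeta_B=0$. In that case $\log\Xi_U(\zeta)$, for $U\subseteq B$, is additive over the components of $B$, so $w_B=0$. The formula in the proof of Lemma~\ref{lem:pack}(b) then gives $d_B=0$, and we put $\lambda_B=0$. The connected sets of size $m$ that contain a given vertex can be listed in time $2^{O(m)}$.

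There are at most $2^{qm+\ell}$ monomials of degree at most $\ell$ on such a set. Using $e^{H_U}=\Xi_U(c)$, \eqref{eq:dw} and the recursion \eqref{eq:rec} over subsets $U\subseteq B$, we can compute $d_B$ and $w_B$ through degree $\ell$ in time $2^{O(m+\ell)}$. The same identities give the number $d_B(p,y)$ exactly in time $2^{O(m)}$.

Let $b_B=M^m(\|d_B\|_{8q}+\|w_B\|_{8q})$, and let $b_B^{\ell}$ be the part coming from degrees at most $\ell$. Lemma~\ref{lem:expand}(c) gives $b_B-b_B^\ell\le2^{-\ell}\delta$. Choose an integer $c$, depending only on $q$ and $\Delta$, such that $\sum(4q)^{|B|}2^{-c|B|}\le1$, where the sum is over connected sets containing any given vertex. Then
\[
\lambda_B=2\big(b_B^{c|B|}+2^{-c|B|}\delta\big)
\]
satisfies \eqref{eq:lambda} and is computable in time $2^{O(m)}$. By the linearity in Lemma~\ref{lem:realize}, truncating the series at degree $cm+\ell$ gives $\sigma_B/\lambda_B$ to uniform error $2^{-\ell}$. The formulas in the proof of that lemma evaluate this truncation in time $2^{O(m+\ell)}$.

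\textbf{Drawing the partition.} For $v=1,\dots,n$ in turn, we decide which member of $I$, if any, has least element $v$. Let $U$ be the set of vertices not covered by earlier choices. Put $a_B=-\lambda_B$ if $\min B\le v$, and $a_B=d_B(p,y)$ otherwise. Sum \eqref{eq:joint} over all later choices, using \eqref{eq:shearer}. The conditional probabilities are proportional to $1$ for choosing no set, and to
\[
\big(\lambda_B+d_B(p,y)\big)\,\Xi_{U\setminus B}(a)/\Xi_U(a)
\]
for choosing $B\subseteq U$ with $\min B=v$.

These ratios are products of terms $\Xi_{U'\setminus j}(a)/\Xi_{U'}(a)=(1+X)^{-1}$, which we approximate by running \eqref{eq:rec} with an integer budget $\ell$. If $\ell\le1$, return $1$. Otherwise keep the sets with $|B|\le\ell$, and compute their factors with budget $\ell-|B|$. All true and approximate values lie in $[2/3,2]$. The error is at most $2^{1-\ell}$. This is clear for $\ell\le1$, and by induction the error in $X$ is at most
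\[
\sum_{B\ni j,\ |B|\le\ell}|a_B|\,|B|\,2^{|B|-2}\,2^{1-\ell+|B|}+\sum_{B\ni j,\ |B|>\ell}|a_B|\,2^{|B|-1}\le2^{-\ell}|a|_8/4\le2^{-\ell}/8 .
\]
Inversion multiplies this error by at most $4$. The running time satisfies $T(\ell)\le O(1)+\sum_{m=2}^{\ell}2^{O(m)}T(\ell-m)$, so it is $2^{O(\ell)}$, up to a polynomial factor for bookkeeping. Using these approximations and omitting choices with $|B|>\ell$ changes the weights by $O(2^{-\ell})$ in total. The weights sum to at least one, so each stage has total variation error $O(2^{-\ell})$.

\textbf{Drawing the noise.} Standard exponential variables $T_a$, conditioned on $b$ minimizing $T_a/p_a$, can be written as $T_b=p_bE$ and $T_a=p_aE+E_a$ for $a\ne b$, with independent standard exponential $E,E_a$. This is the usual Gumbel posterior \citep{Mad14,OS19}, and it handles the singletons.

Under the reference posterior on a block, the $\omega_i$ are independent, with densities proportional to $r_i(y_i)$. By Appendix~\ref{app:one}, we can draw $\omega_i$ by first drawing the conditioned $T_a$, and then drawing each $N_a^2$ given $T_a$. The latter density is proportional to $x^{-3/2}\exp(-x/2-T_a^2/(2x))$. It is inverse Gaussian and has a constant-time exact sampler \citep{MSH76}. Next draw $u$ by normalizing conditioned exponential variables for the distribution $r$. Accept the proposal with probability $\frac23(1+\sigma_B/\lambda_B)$, which lies in $[1/3,1]$. An accepted proposal has the required posterior law.

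Use the truncated acceptance probability, clipped to $[1/3,1]$, and stop after $O(\ell)$ proposals. This adds error $O(2^{-\ell})$ for each block. All blocks drawn have size at most $\ell$. The total error is $O(n2^{-\ell})$ and the time is $\mathrm{poly}(n)\,2^{O(\ell)}$. Take $\ell=\lceil\log_2(n/\eta)\rceil+O(1)$. \qed

\end{document}
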